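# Which Density Measures Admit Guarantees in Dense Subtensor Mining?

Claude

*Autonomous unpublished manuscript*

Greedy peeling accepts almost any density measure, but for which measures can it be trusted? Where it fails, would a slower method do better? We study nonnegative tensors of fixed order $N$ and side $L$, and measures that divide the mass of a subtensor by an *arbitrary* function $g$ of its shape. We attach to $g$ an explicit number $\delta_g$, its *defect*, and prove the following.

1. **One algorithm for all $g$:** given a data-independent table for $g$, a near-linear-time peeling algorithm has approximation ratio $4NL^{\delta_g}$.
2. **An unconditional converse:** if $\delta_g$ is bounded away from zero, every constant level of the sum-of-squares hierarchy has a polynomial gap.
3. **Optimality of M-Zoom:** let $N\ge3$, and let $g$ be efficiently computable and depend only on the total size. If our bound for M-Zoom, combined with the heaviest entry, is polynomial in $L$, then no polynomial-time algorithm has ratio $2^{(\log L)^{1-\varepsilon}}$. This assumes the Almost-Exponential Time Hypothesis.
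4. **Hardness of suspiciousness:** for $N\ge3$ and under the same hypothesis, this ratio is also unattainable for suspiciousness and for the spectral norm of 0/1 tensors.

Additional Key Words and Phrases: Dense Subtensor, Greedy Peeling, Sum of Squares, Hardness of Approximation

## 1. INTRODUCTION

An analyst who searches a table of (user, page, hour) counts for fraud must first decide what "dense" means. Dividing mass by the number of users, pages and hours tends to favor large blocks. A faster-growing denominator favors compact ones. The choice determines which anomalies are found.

For this reason, Shin, Hooi and Faloutsos [2018] designed the peeling algorithm M-Zoom to accept any measure that is nondecreasing in mass. Their approximation guarantees, however, cover only one measure, the arithmetic average mass. We ask how far guarantees extend, and whether the boundary belongs to peeling or to the problem.

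- **General guarantee.** For every size function $g$, peeling with weights and pinned modes has ratio $4NL^{\delta_g}$ (Theorem 1).
- **Dichotomy for all size functions.** If some constant level of sum of squares (SoS) has gap $L^{o(1)}$ for a measure, then peeling already has ratio $L^{o(1)}$. For closed-form $g$, its ratio is then constant. No complexity assumption is needed (Theorem 3 and Corollary 1).
- **Dichotomy in polynomial time.** Let $N\ge3$, and let $g$ be a closed-form function of the total size. Either M-Zoom together with the heaviest entry has constant ratio, or the problem is almost-polynomially inapproximable under the Almost-Exponential Time Hypothesis (Almost-ETH). See Theorems 2 and 4.
- **Volume-based measures.** For $N\ge3$ and under Almost-ETH, suspiciousness is almost-polynomially inapproximable. So is the spectral norm of a nonnegative tensor (Theorem 5).

Table I: **Consequences for particular measures.** $M$, $S$, $V$ and $(s_n)$ denote mass, size, volume and shape. A dash means that no claim is made.

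| Measure | Peeling ratio $O(1)$ | Polynomial SoS gap | Hard under Almost-ETH |
|---|---|---|---|
| $M/S$, with any lower size bound | ✓ | – | – |
| $M/V^{1/p}$, $p\ge N$ | ✓ | – | – |
| $M/S^\alpha$, $1<\alpha<N$ | – | ✓ | $N\ge3$ |
| $M/V^{1/p}$, $1<p<N$ | – | ✓ | integer $p$ |
| $M/\prod s_n^{a_n}$, $0<a_n<1$ | $\sum a_n\le1$ | $\sum a_n>1$ | – |
| Suspiciousness | – | – | $N\ge3$ |

These results fall short of a polynomial-time dichotomy for *all* size functions. For matrices and for general shapes, our converse concerns SoS only. The paper contains no experiments.

Section 2 gives definitions, Section 3 the algorithms, and Section 4 the lower bounds. Section 5 discusses related work, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. NOTATIONS AND DEFINITIONS

### 2.1. Definitions and Notations

The order $N\ge2$ is fixed, and implied constants may depend on it. The input $\mathcal R$ is a nonnegative $L\times\dots\times L$ tensor with $|\mathcal R|$ nonzero entries.

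A *subtensor* $\mathcal B$ is given by nonempty sets of values $\mathcal B_n\subseteq[L]$, one for each mode $n\in[N]$. Its *shape* is $s=(|\mathcal B_n|)_n$, its *size* is $S=\sum s_n$, and its *volume* is $V=\prod s_n$. Its *mass* $M_{\mathcal B}$ is the sum of its entries. The mass of a value in $\mathcal B$ is the sum of the entries of $\mathcal B$ that use the value.

### 2.2. Density Measures

**Definition 1** (Size Function). A *size function* is any $g:[L]^N\to(0,\infty]$ that is finite somewhere. It defines the density $M_{\mathcal B}/g(s)$. It is *size-based* if $g(s)=g_0(S)$ for some $g_0$.

The function may depend on $L$, and infinite values express size bounds. The arithmetic and geometric average masses correspond to $g=S/N$ and $g=V^{1/N}$.

*Suspiciousness* [Jiang et al. 2015] is not of this form. It equals $M_{\mathcal B}\ln(M_{\mathcal B}/E)-M_{\mathcal B}+E$, where $E=M_{\mathcal R}V/L^N$.

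**Definition 2** (Regularization). For real $s\in[1,\infty)^N$ and $\kappa\in[0,\infty)^N$, let
$$G(s)=\min_{s'\in[L]^N}g(s')\prod_n\max\Big\{1,\frac{\min(s_n,L)}{s'_n}\Big\},\qquad \varphi(\kappa)=\log_LG(L^{\kappa_1},\dots,L^{\kappa_N}).$$

In each coordinate, $\varphi$ is nondecreasing, 1-Lipschitz, and constant beyond 1.

**Lemma 1.** *A subtensor of shape $s$ and mass $M$ can be resized to have density at least $M/G(s)$. Hence $g$ and $G$ give the same optimum.*

*Proof.* Let $s'$ attain $G(s)$. In each mode in turn, keep the $s'_n$ heaviest values if $s'_n<s_n$, and otherwise pad to $s'_n$ values. This proves the first claim. The second follows since $G\le g$. ∎

**Definition 3** (Defect). For $I\subseteq[N]$ and $t\ge0$, let $\kappa^{I,t}$ have coordinates $0$ on $I$ and $\kappa_n+t$ elsewhere. The *defect* of $g$ is
$$\delta_g=\max_{\kappa\in[0,1]^N}\ \min_{I\subseteq[N]}\ \max_{t\in[0,1]}\Big[\varphi(\kappa^{I,t})-\varphi(\kappa)+\sum_{n\in I}\kappa_n-t\Big]\ \ge0 .$$

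The bracket is the loss in density, on the scale $\log_L$, from two moves. First, each mode in $I$ is *pinned* to a single value. Then the other sides and the mass all grow by the factor $L^t$.

Call $g$ *closed-form* if it is a fixed expression in $s_1,\dots,s_N$ and positive constants that uses sums, products, quotients, fixed real powers, minima and maxima. Replacing sums by maxima shows that $\log_Lg(L^\kappa)$ is within $O(1/\log L)$ of a Lipschitz function independent of $L$. So for closed-form $g$ there is a constant $\delta_\infty$ with
$$\delta_g=\delta_\infty+O(1/\log L).\tag{1}$$

**Example 1.**

- For $g=S$ with any lower size bound, $I=\emptyset$ gives $\delta_g=O(1/\log L)$.
- For $g=\prod s_n^{a_n}$ with $0<a_n<1$, we have $\varphi(\kappa)=\sum a_n\kappa_n+O(1/\log L)$ on $[0,1]^N$. If $\sum a_n\le1$, then $I=\emptyset$ gives $\delta_\infty=0$. Otherwise $\kappa=(\frac12,\dots,\frac12)$ gives $\delta_\infty>0$.
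- For $g=S^\alpha$ with $1<\alpha<N$, the same $\kappa$ gives $\delta_\infty\ge\frac12\min\{1,\alpha-1,N-\alpha\}$.

### 2.3. Problem Definition

**Problem 1** (Densest Subtensor). **Given:** a tensor $\mathcal R$. **Find:** a subtensor of maximum density, denoted $\mathrm{OPT}$. An algorithm has *ratio* $\lambda$ if it always reaches $\mathrm{OPT}/\lambda$.

**Definition 4** (SoS Relaxation). For a shape $s$, take variables $z_{n,v}$ with the constraints $z_{n,v}^2=z_{n,v}$ and $\sum_vz_{n,v}=s_n$. The mass is a polynomial $M(z)$ of degree $N$.

For $r\ge N$, a *level-$r$ pseudo-expectation* is a linear functional on polynomials of degree at most $2r$. It maps 1 to 1, is nonnegative on squares, and vanishes on multiples of the constraints. Let $\mathrm{SOS}_r$ be the maximum of $\tilde{\mathbb E}[M(z)]/g(s)$ over all shapes and all such functionals.

**Hypothesis 1** (Almost-ETH [Manurangsi 2026]). For no $\gamma>0$ can 3SAT with $n$ clauses be decided in time $O(2^{n^{1-\gamma}})$.

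Manurangsi [2026] reports that ETH and Gap-ETH have been refuted. We use neither.

## 3. PROPOSED METHOD: PINNED PEELING

### 3.1. Algorithm

Algorithm 1 runs M-Zoom's peeling for every choice of pinned modes and of relative side lengths. The measure is used only to select and resize a snapshot.

```
Algorithm 1: Pinned Peeling
for each I ⊆ [N] and each (k_n), n ∉ I, of powers of two in [1, 2L)
    group the nonzero entries by their values in the modes of I
    for each group
        B ← the subtensor spanned by the group
        repeat until B is empty (only once if I = [N])
            record B as a snapshot
            remove the value, in a mode n ∉ I, of least key k_n × (its mass in B)
choose the snapshot maximizing M_B / G(shape of B)
return it, resized by Lemma 1
```

### 3.2. Complexity and Accuracy Analyses

The next lemma is a weighted form of the argument of Andersen and Chellapilla [2009].

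**Lemma 2.** *Suppose that a group contains a subtensor of mass $M>0$ with at most $k_n$ values in each mode $n\notin I$. Then, for some $\tau\ge1$, a snapshot has mass at least $\tau M/(2N)$ and at most $\tau k_n$ values in each such mode.*

*Proof.* The case $I=[N]$ is trivial. Otherwise, consider the first snapshot $\mathcal B$ in which every key is at least $M/(2N)$. Each value removed earlier from mode $n$ had mass below $M/(2Nk_n)$. These removals destroy less than half of the mass of the given subtensor. Hence $\mathcal B$ exists and $M_{\mathcal B}\ge M/2$. Also $M_{\mathcal B}\ge|\mathcal B_n|M/(2Nk_n)$ for each $n\notin I$. Take $\tau=\max\{1,\max_{n\notin I}|\mathcal B_n|/k_n\}$. ∎

**Theorem 1** (Guarantee for Every Size Function). *Algorithm 1 has ratio $4NL^{\delta_g}$. Given constant-time access to $G$ and its minimizers, which do not depend on the data, it runs in time $O(|\mathcal R|\log^{N+1}L+L)$.*

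*Proof.* Let an optimal subtensor have mass $M$ and shape $s=L^\kappa$. Let $I$ attain the minimum in Definition 3 at $\kappa$, and choose $s_n\le k_n<2s_n$. Some group contains a part of the optimum of mass at least $M/\prod_{n\in I}s_n$.

Lemma 2 gives a snapshot of mass at least $\tau M/(2N\prod_Is_n)$. Its shape is at most $L^{\kappa^{I,t}}$, where $L^t=\min(2\tau,L)$. So $G$ at its shape is at most $2\tau L^{\delta_g}G(s)/\prod_Is_n$. Lemma 1 gives the ratio.

There are $O(\log^NL)$ choices of $(I,k)$. Each takes time $O(|\mathcal R|\log L)$ with heaps, if snapshots are stored through the removal order. ∎

For size-based measures, one pass is enough. M-Zoom then always removes a value of least mass. For real $1\le k\le L$, put
$$G_0(k)=\min_{N\le S\le NL}g_0(S)\max\{1,Nk/S\}^N,\qquad
\Lambda_g=\max_k\min\Big\{\frac{k^NG_0(1)}{G_0(k)},\ \max_{k\le k'\le L}\frac{kG_0(k')}{k'G_0(k)}\Big\}.$$

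**Theorem 2** (Guarantee for M-Zoom). *Let $g$ be size-based. Take the better of M-Zoom's output and the heaviest entry, padded to a size that minimizes $g_0$. This has ratio $O(\Lambda_g)$.*

*Proof.* Removing a lightest value at size $S$ keeps at least a $1-N/S$ fraction of the mass. Peeling down to size $S'\ge N$ thus keeps a fraction at least $\binom{S'}N/\binom SN\ge(S'/eS)^N$. So, by peeling or padding,
$$\text{size}\le Nk\ \text{ and mass } M\quad\text{yield density}\ \ge e^{-N}M/G_0(k).\tag{2}$$
For a snapshot of M-Zoom, the other snapshots supply this peeling and padding.

Let an optimal subtensor have size $Nk$ and mass $M$, so that $\mathrm{OPT}\le M/G_0(k)$. The heaviest entry has mass at least $M/k^N$, which gives the first term of the minimum. Lemma 2 with $I=\emptyset$ and all $k_n=Nk$ gives a snapshot with sides at most $k'=\min(L,\tau Nk)$ and mass $\Omega(Mk'/k)$. With (2), this gives the second term. ∎

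## 4. LIMITS OF OTHER METHODS

### 4.1. Sum of Squares

**Theorem 3** (Polynomial Gap for Every Positive Defect). *For all $N\ge2$, $\delta>0$ and $r\ge N$, there are $\varepsilon>0$ and $L_0$ with the following property. For every $L\ge L_0$ and every size function with $\delta_g\ge\delta$, some nonzero nonnegative tensor has $\mathrm{SOS}_r\ge L^\varepsilon\,\mathrm{OPT}$.*

*Proof.* See Appendix A. ∎

The proof finds a shape near which $G$ is nearly bounded below by a monomial $\prod s_i^{a_i}$ with every $a_i<1$ and $\sum a_i>1$. For such exponents there is a Gaussian kernel whose near-optimal subtensors are products of balls with a freely chosen center. A small perturbation of the kernel lets the center encode a system of parity equations.

Theorems 1 and 3, together with (1), give the following.

**Corollary 1** (Dichotomy). *Suppose that, for some fixed $r$, all tensors satisfy $\mathrm{SOS}_r\le L^{o(1)}\mathrm{OPT}$. Then Algorithm 1 has ratio $L^{o(1)}$. If $g$ is also closed-form, Algorithm 1 has ratio $O(1)$.*

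### 4.2. Polynomial Time

**Theorem 4** (Optimality of M-Zoom). *Let $N\ge3$, and let $g$ be size-based and computable in time $\mathrm{poly}(L)$. Suppose that $\Lambda_g\ge L^\delta$ for some $\delta>0$ and all large $L$. Under Almost-ETH, for every $\varepsilon>0$, no polynomial-time algorithm has ratio $2^{(\log L)^{1-\varepsilon}}$, even on 0/1 tensors.*

*Proof.* See Appendix B. ∎

As in (1), a closed-form $g_0$ has $\Lambda_g=\Theta(L^\lambda)$ for a constant $\lambda\ge0$. So for computable closed-form $g_0$ and $N\ge3$, either Theorem 2 gives a constant ratio or Theorem 4 applies.

Let $\|\mathcal R\|_p$ be the maximum of the multilinear form of $\mathcal R$ over $N$ unit vectors of $\ell_p$. Thus $\|\mathcal R\|_2$ is the spectral norm, and $\|\mathcal R\|_p\ge\max M_{\mathcal B}/V^{1/p}$.

**Theorem 5** (Volume-Based Measures). *Let $N\ge3$ and $\varepsilon>0$. Under Almost-ETH, none of the following can be approximated within $2^{(\log L)^{1-\varepsilon}}$ in polynomial time:*

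1. *$\max M_{\mathcal B}/V^{1/p}$ or $\|\mathcal R\|_p$ on 0/1 tensors, for any integer $2\le p<N$;*
2. *the maximum suspiciousness, on tensors with entries in $\{1,2\}$.*

*Proof.* See Appendix C. ∎

The range of integers in part 1 is best possible for the density problem. The case $p=1$ asks for the heaviest entry, and Theorem 1 gives a constant ratio for $p\ge N$.

## 5. RELATED WORK

**Peeling and Size Functions.** Charikar [2000] analyzed peeling for average degree and used weighted peeling for directed graphs. Chen et al. [2026] use a logarithmic grid of weights to approximate the geometric average mass for any fixed order. The closest work is by Kawase and Miyauchi [2018], who treat graphs with a convex or concave size function. They combine peeling with the heaviest edge, and they prove NP-hardness for a specially constructed convex function. Theorems 1 and 2 adapt these known ideas. Our main contributions are the defect criterion and the converses.

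**Hardness.** Manurangsi [2026] proves almost-polynomial hardness for Densest $k$-Subgraph, which Theorem 4 uses as a black box. For polynomials with nonnegative coefficients on the sphere, Bhattiprolu et al. [2017] give polynomial approximation ratios. They note that the only earlier lower bound was the reduction of Nesterov [2003], which concerns high-accuracy approximation. Theorem 5 combines the Motzkin–Straus idea behind that reduction with birthday repetition [Aaronson et al. 2014]. Its chain-rule analysis is in the spirit of Braverman et al. [2017].

**Sum-of-Squares Gaps.** Polynomial gaps were known for Densest $k$-Subgraph [Bhaskara et al. 2012]. For nonnegative quartic forms, they were known at SoS degree four and for a weaker hierarchy at higher degrees [Bhattiprolu et al. 2017]. Theorem 3 covers every constant level and every size function of positive defect.

**Analytic Tools.** The inequality $\Delta\ge0$ in Lemma 4 is the known entropy form of the Gaussian Brascamp–Lieb inequality, with the heat-flow proof of Carlen and Cordero-Erausquin [2009]. We derive the stability statement that we need from that proof. Lemma 3 is a touching argument of the kind used in nonsmooth analysis.

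## 6. CONCLUSION

We studied which density measures admit approximation guarantees.

- **General:** near-linear-time peeling has ratio $4NL^{\delta_g}$ for every size function, given a table for $G$.
- **Unconditional:** constant-level SoS has a subpolynomial gap only where peeling has a subpolynomial ratio.
- **Conditional:** for $N\ge3$ and under Almost-ETH, each computable closed-form size-based measure either has a constant ratio through M-Zoom and the heaviest entry, or is almost-polynomially hard. Suspiciousness is almost-polynomially hard.

We leave open whether $M/S^\alpha$ on matrices, for $1<\alpha<2$, is hard for all polynomial-time algorithms.

## APPENDIX

## A. PROOF OF THEOREM 3

### A.1. A Positive Defect Gives a Hard Point

**Lemma 3.** *If $\delta_g\ge\delta$, there are $\xi=\xi(N,\delta)>0$, a set $J\subseteq[N]$, a point $\kappa\in[0,1]^N$ and a vector $a\in\mathbb R^J$ with the following properties. We have $\kappa_i,a_i\in[\xi,1-\xi]$ for $i\in J$, and $\sum a_i\ge1+\xi$. Moreover,*
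$$\varphi(\kappa+v)\ge\varphi(\kappa)+a\cdot v-|v|^2/\xi\qquad(v\in\mathbb R^J,\ |v|_\infty\le\xi).\tag{3}$$

*Proof.* Start at a point that attains $\delta_g$, and put $\delta'=\delta/(2N)$. While setting some unpinned coordinate $\kappa_n$ to zero lowers $\varphi$ by at least $\kappa_n-\delta'$, pin that coordinate. Let $\kappa^1$ be the result and $J_1$ the set of unpinned modes. Put $\psi(v)=\varphi(\kappa^1+v)-\varphi(\kappa^1)$ for $v\in\mathbb R^{J_1}$.

The stopping rule and Definition 3 give some $t\in[0,1]$ with
$$\psi(-\kappa^1_ne_n)\ge-\kappa_n^1+\delta'\quad(n\in J_1),\qquad \psi(t\mathbf 1)\ge t+\delta/2 .$$
In particular $|J_1|\ge2$.

Let $v_+=\max(0,\max_n v_n)$ and $\mu(v)=\sum v_n-(|J_1|-1)v_+$. We claim that $\psi\ge\mu+\delta'$ on the boundary of the box $\prod_{J_1}[-\kappa_n^1,t]$.

- If $v_n=t$, then $\psi(v)\ge\psi(t\mathbf 1)-\sum_j(t-v_j)\ge\mu(v)+\delta/2$.
- If $v_n=-\kappa^1_n$, raise the other coordinates to $v_+$ and use monotonicity. This gives $\psi(v)\ge v_n+\delta'-\sum_{j\ne n}(v_+-v_j)=\mu(v)+\delta'$.

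Let $\mathcal A_\eta=\{a\in\mathbb R^{J_1}:a_n\le1-\eta,\ \sum a_n\ge1+\eta\}$. The simplex $\mathcal A_0$ has vertices $\mathbf 1$ and $\mathbf 1-(|J_1|-1)e_n$, so $\mu(v)=\min_{\mathcal A_0}a\cdot v$. Define
$$\tilde\mu(v)=\min_{a\in\mathcal A_\eta}\big(a\cdot v+\eta|a|^2/2\big).$$
For small $\eta=\eta(N,\delta)$, we have $0\le\tilde\mu-\mu\le\delta'/2$ on the box. The gradient of $\tilde\mu$ lies in $\mathcal A_\eta$, and it is $(1/\eta)$-Lipschitz by strong convexity in $a$.

The function $\psi-\tilde\mu$ is $O(1)$-Lipschitz, at most 0 at the origin, and at least $\delta'/2$ on the boundary. So its minimizer $v^*$ has $\ell_\infty$-distance at least some $r_0(N,\delta)>0$ from the boundary. With $\kappa=\kappa^1+v^*$ and $a=\nabla\tilde\mu(v^*)$, minimality gives
$$\varphi(\kappa+v)\ge\varphi(\kappa)+a\cdot v-|v|^2/(2\eta)\qquad(|v|_\infty\le r_0).$$

Let $J=\{i\in J_1:a_i\ge\eta/(2N)\}$, so that $\sum_Ja_i\ge1+\eta/2$. For $i\in J$, take $v=xe_i$ with $x=\min(r_0,\eta^2/(2N))$. Then $\varphi$ increases by at least $x\eta/(4N)$. It can increase by at most $\max(0,1-\kappa_i)$, so $\kappa_i$ is bounded away from 1. Finally, replace each $\kappa_n$ outside $J$ by $\min(\kappa_n,1)$, which does not change $\varphi$. ∎

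### A.2. A Gaussian Inequality and Its Stability

Write $J=[m]$, where $m\ge2$. In the rest of Appendix A, constants $C$ depend only on $N$ and $\xi$.

Consider $\Sigma=(1-\beta)\operatorname{diag}(a)+\beta\sqrt a\sqrt a^{\top}$. Its top eigenvalue is at most $1-\xi$ at $\beta=0$ and at least $1+\xi$ at $\beta=1$. Choose $\beta$ so that it equals 1.

By Perron–Frobenius, this eigenvalue is simple and has a positive eigenvector $c$. Order the modes and scale $c$ so that $c_1=\max c_i=1$. Then $Q=\Sigma^{-1}-\mathrm{Id}$ is positive semidefinite, with kernel spanned by $c$. By compactness, $\beta$, $1-\beta$, the $c_i$ and the nonzero eigenvalues of $Q$ all lie in $[1/C,C]$.

These matrices act blockwise on $(\mathbb R^D)^m$. Let $Z$ be the centered Gaussian with covariance $\Sigma$, and let $h$ denote differential entropy. Let $X$ be independent of $Z$, with bounded density and bounded support. Put
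$$F(X)=h(X)-\sum a_ih(X_i)-\tfrac12\mathbb EX^\top QX,\qquad X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,Z .$$
We write $\mathcal W_2$ for the quadratic Wasserstein distance.

**Lemma 4.** *The deficit $\Delta=F(Z)-F(X)$ is nonnegative. There are $t\in[1,2]$ and a random vector $U$, independent of $Z_1$, such that for all $0<\lambda<1/2$,*
$$\mathcal W_2(X_{t,1},\,U+Z_1)\le\lambda\sqrt D+C\ln(1/\lambda)\sqrt\Delta .$$

*Proof.* We use two standard facts [Bakry et al. 2014].

- Relative entropy to a standard Gaussian is the integral of the relative Fisher information along the Ornstein–Uhlenbeck flow.
- Relative to a Gaussian with covariance at most $\mathrm{Id}$, the quantity $\mathcal W_2^2$ is at most the relative Fisher information. This combines Talagrand's inequality with the log-Sobolev inequality.

*A formula for the deficit.* Expanding the definitions gives $\Delta=\mathrm{KL}(X\|Z)-\sum a_i\mathrm{KL}(X_i\|Z_i)$. Let $p_t$ be the density of $X_t$, and put
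$$Y=X_t+\Sigma\nabla\ln p_t(X_t)=X_t-\mathbb E[Z\mid X_t]/\sqrt{1-e^{-2t}} .$$
By the second expression, the same construction for the $i$-th marginal gives $\bar Y_i=\mathbb E[Y_i\mid X_{t,i}]$. After a linear change of variables, the first fact yields
$$\Delta=\int_0^\infty\!\Big(\mathbb EY^\top\Sigma^{-1}Y-\sum_i\mathbb E|\bar Y_i|^2\Big)dt=\int_0^\infty\!\Big(\mathbb EY^\top QY+\sum_i\mathbb E|Y_i-\bar Y_i|^2\Big)dt\ \ge0.$$

Fix $t\in[1,2]$ at which the integrand is at most $\Delta$. Put $U_i=\bar Y_i/c_i$, which is a function of $X_{t,i}$. Since $Q$ has kernel spanned by $c$,
$$\mathbb E|Y-c\otimes U_i|^2\le C\Delta,\qquad \mathbb E|U_1-U_2|^2\le C\Delta .$$

*Conditional laws.* Let $\{i,j\}=\{1,2\}$ and condition on $X_{t,j}$. Compare the law of the other blocks with their law under $\mathcal N(c\otimes U_j,\Sigma)$, given the same $j$-th block. The gradient of the log density ratio is a subvector of $\Sigma^{-1}(Y-c\otimes U_j)$. By the second fact, the two conditional laws have mean squared $\mathcal W_2$-distance at most $C\Delta$.

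Put $N_i=(X_{t,i}-c_iU_i)/\sqrt{a_i}$, and let $\pi_i$ be the law of $(U_i,N_i)$. Let $T$ be the Markov kernel $(u,x)\mapsto(u,\beta x+\sqrt{1-\beta^2}\,\zeta)$, where $\zeta$ is a fresh standard Gaussian. Distinct blocks of $Z$ have correlation $\beta$, so we have shown that
$$\mathcal W_2(\pi_1,\pi_2T)\le C\sqrt\Delta,\qquad \mathcal W_2(\pi_2,\pi_1T)\le C\sqrt\Delta .$$

*Iteration.* These bounds give $\|N_i\|_{L^2}\le\beta\|N_j\|_{L^2}+\sqrt D+C\sqrt\Delta$, so $\|N_1\|_{L^2}\le C(\sqrt D+\sqrt\Delta)$. The kernel $T$ does not increase $\mathcal W_2$, so $\mathcal W_2(\pi_1,\pi_1T^{2l})\le Cl\sqrt\Delta$. Finally, $\pi_1T^{2l}$ is within $C\beta^{2l}(\sqrt D+\sqrt\Delta)$ of the law of $(U_1,\zeta)$. Take $l=\lceil C\ln(1/\lambda)\rceil$, and let $U$ be an independent copy of $U_1$. ∎

### A.3. The Kernel

We use the following result of Grigoriev [2001a] and Schoenebeck [2008]. There are constants $d,c_0>0$ such that, for all large $D$, there is a system of equations $\sigma^e:=\prod_{l\in e}\sigma_l=b_e$ over $\sigma\in\{\pm1\}^D$, with $|e|=3$, that has these properties:

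- Each variable occurs in at most $d$ equations.
- Every assignment violates at least $D$ equations.
- A pseudo-expectation $\tilde{\mathbb E}$ of degree $c_0D$ on the cube satisfies all the equations, and its moments lie in $[-1,1]$.

The occurrence bound is obtained from their random systems by deleting the equations that contain a variable of high degree.

Choose $\theta>0$ small in terms of $N,\xi,r$, and put $\gamma=\theta^{14}$. Let $\eta=\gamma/C_0$ for a large constant $C_0$. Define
$$P^b(x)=\sum_e\Big(1-b_e\prod_{l\in e}\frac{\sin x_l}{\sin\theta}\Big)^2=\sum_\omega\hat P(\omega)e^{\mathrm i\omega\cdot x}.$$
Each equation violated by the signs of the $\sin x_l$ contributes at least 1. Hence $P^b\ge D$ everywhere. For $0\le t\le2$, put
$$f^b_t(x)=\sum_\omega\hat P(\omega)\exp\big(a_1e^{2t}|\omega|^2/2+\mathrm ie^t\omega\cdot x\big),\qquad f^b=f_0^b .$$
The Gaussian characteristic function gives
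$$\mathbb Ef_t^b(u+Z_1)=P^b(e^tu),\qquad \mathbb Ef_t^b(X_{t,1})=\mathbb Ef^b(X_1).\tag{4}$$
The frequencies and the occurrences are bounded, so $|f^b_t|\le C\theta^{-6}D$ and $|\nabla f^b_t|\le C\theta^{-6}\sqrt D$.

A *cell* is a cube of the grid $w\mathbb Z^D$ that meets the ball of radius $2\sqrt D$ about the origin. Here $w>0$ is a constant that is small in terms of $\eta$. Let $\Omega$ be the union of the cells. On $\Omega^m$, define
$$W_0(x)=e^{-x^\top Qx/2},\qquad W(x)=W_0(x)\,e^{-\gamma f^b(x_1)} .$$
Also put $V_i=e^{h(Z_i)}$ and $M_0=\exp(h(Z)-\frac12\mathbb EZ^\top QZ)$.

**Lemma 5.** *If $z_i:\Omega\to[0,1]$ and $\int z_i=V_ie^{v_i}$, then $\int W\prod z_i(x_i)\le M_0\exp(a\cdot v-\gamma D/4)$.*

*Proof.* Let $X$ have density proportional to $W\prod z_i$. Since $\ln z_i\le0$, Gibbs' inequality gives
$$\mathbb E\ln z_i(X_i)\le a_i\mathbb E\ln z_i(X_i)\le a_i\Big(\ln\!\int z_i-h(X_i)\Big).$$
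Therefore
$$\ln\!\int W\prod z_i=h(X)+\mathbb E\ln W(X)+\sum\mathbb E\ln z_i(X_i)\le\ln M_0+a\cdot v-\Delta-\gamma\mathbb Ef^b(X_1).$$
Apply (4) and Lemma 4 with $\lambda=\theta^6/C$. For small $\theta$, they give $\mathbb Ef^b(X_1)\ge D/2-\theta^{-7}\sqrt{D\Delta}$. Finally,
$$\Delta+\gamma D/2-\gamma\theta^{-7}\sqrt{D\Delta}\ \ge\ \gamma D/2-\gamma^2\theta^{-14}D/4\ =\ \gamma D/4 .\qquad∎$$

### A.4. A Fractional Pseudo-Solution

**Lemma 6.** *For large $D$, there are functions $z_i(x;\sigma)$, constant in $x$ on each cell, with these properties:*

1. *As functions of $\sigma$ on the cube, $z_i$ and $1-z_i$ are sums of squares of degree at most $C\theta\ln(1/\theta)D$.*
2. *The integral $\int z_i\,dx$ does not depend on $\sigma$, and it lies in $[e^{-CD},V_ie^{C\eta D}]$.*
3. *$\tilde{\mathbb E}\int W\prod z_i\ge M_0e^{-2\eta D}$.*

*Proof.* For $0<\ell<1$ and $0<\epsilon<1/2$, there is a polynomial of degree $O(\ell^{-1}\ln(1/\epsilon))$ that maps $[-3,3]$ into $[0,1]$, is at least $1-\epsilon$ on $[0,3]$, and is at most $\epsilon$ on $[-3,-\ell]$. This follows from Jackson's theorem and majority amplification.

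Let $\chi$ be the product of such polynomials over $\ell=\eta,2\eta,4\eta,\dots$, up to the first $\ell\ge\theta$. At scale $\ell$ use $\epsilon=\exp(-C'\theta\ell D)$, for a large constant $C'$. The degree of $\chi$ is at most $C\theta\ln(1/\theta)D$. With $\theta_i=\theta c_i$, let $z_i$ be the average over each cell of
$$\bar z_i(x;\sigma)=\mathbf 1\big[|x|^2\le(a_i+\theta_i^2+\eta)D\big]\;\chi\big(\langle x,\sigma\rangle/D-\theta_i+\eta\big).$$

*Property 1.* Put $\tau=\langle x,\sigma\rangle/D$. If $|x|^2\le4D$, then $4-\tau^2$ is a sum of squares on the cube, by Lagrange's identity. A polynomial that is nonnegative on $[-2,2]$ has the form $s_0+(4-\tau^2)s_1$, with sums of squares $s_0,s_1$ of comparable degree. Averaging over a cell preserves sums of squares.

*Property 2.* Sign changes permute the cells, so the integral does not depend on $\sigma$.

Points of the support with $\tau\ge\theta_i-\eta-2\ell$ satisfy $|x-\theta_i\sigma|^2\le(a_i+3\eta+4\theta\ell)D$. A ball of radius $\sqrt{uD}$ has volume at most $(2\pi eu)^{D/2}$. So these points have volume at most $V_ie^{C(\eta+\theta\ell)D}$. In the same way, the whole support has volume at most $V_ie^{C(\eta+\theta^2)D}$.

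Where $\tau\le\theta_i-\eta-\ell$, we have $\bar z_i\le e^{-C'\theta\ell D}$. Summing over the scales gives the upper bound. The lower bound follows from the next paragraph.

*Property 3.* Let $X=\theta c\otimes\mathbf 1+Z$. By (4), $\mathbb Ef^{\mathbf 1}(X_1)=P^{\mathbf 1}(\theta\mathbf 1)=0$. Gaussian concentration shows that the following all hold with probability $1-o(1)$:

- $\bar z_i(X_i;\mathbf 1)\ge1/2$ for all $i$;
- $f^{\mathbf 1}(X_1)=o(D)$;
- $X^\top QX=\mathbb EZ^\top QZ+o(D)$;
- the density of $X$, evaluated at $X$, is $e^{-h(Z)+o(D)}$.

The first item gives the lower bound in Property 2, since $X_i$ has density at most $e^{CD}$. Together, the four items give $\int W_0e^{-\gamma f^{\mathbf 1}}\prod\bar z_i(x_i;\mathbf 1)\ge M_0e^{-o(D)}$.

For a sign vector $b'$, let
$$\Phi(b')=\int W_0(x)e^{-\gamma f^{b'}(x_1)}\prod z_i(x_i;\mathbf 1)\,dx,\qquad A=\int W_0\prod z_i(x_i;\mathbf 1)\,dx .$$
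For small $w$, the kernel varies by a factor of at most $e^{\eta D}$ on each product of cells. Hence $\Phi(\mathbf 1)\ge M_0e^{-\eta D-o(D)}$.

Multiplying the $l$-th coordinate of every block by $\sigma_l$ shows that
$$\int W\prod z_i(x_i;\sigma)=\Phi\big((b_e\sigma^e)_e\big).$$
By Property 1, this function of $\sigma$ has degree at most $c_0D$ when $\theta$ is small.

Let $\Phi_1$ be obtained from $\Phi$ by truncating the series of $e^{-\gamma f^{b'}}$ at degree $\lfloor c_0D/3\rfloor$. Since $|\gamma f^{b'}|\le\theta^7D$, for small $\theta$ we have $|\Phi-\Phi_1|\le8^{-D}A$ and $\Phi(\mathbf 1)\ge2^{-D}A$.

The function $f^{b'}$ is affine in the signs $b'$, so $\tilde{\mathbb E}\Phi_1=\Phi_1(\mathbf 1)$. As a polynomial in $\sigma$, the difference $\Phi-\Phi_1$ has degree at most $c_0D$. It has at most $2^D$ coefficients, each of absolute value at most $8^{-D}A$. Therefore
$$\tilde{\mathbb E}\Phi\ge\Phi(\mathbf 1)-(2^D+1)8^{-D}A\ge\Phi(\mathbf 1)/2 .\qquad∎$$

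### A.5. The Tensor

Let $K$ be large in terms of all earlier constants. Put $D=\lfloor(\ln L)/K\rfloor$ and $k_n=L^{\kappa_n}$.

In a mode $i\in J$, assign $q_i=\lfloor k_iw^D/V_i\rfloor$ values to each cell. In every other mode $n$, use $\lfloor k_n\rfloor$ values. An entry whose values are all in use equals the average of $W$ over the corresponding product of cells. All other entries are zero.

Fix a constant $C_1\ge1$ with $\operatorname{vol}(\Omega)/V_i\le e^{C_1D}$ and $M_0/\prod V_i\ge e^{-C_1D}$. Since $\xi\le\kappa_i\le1-\xi$, a large $K$ ensures three things for $i\in J$: $q_i\to\infty$, the number of cells is $o(k_i)$, and mode $i$ uses at most $L/2$ values. Put
$$M^*=M_0\prod_{i\in J}V_i^{-1}\prod_{n\in[N]}k_n,\qquad\rho^*=M^*/G(k).$$

**The true optimum.** By Lemma 1, it suffices to bound $M_{\mathcal B}/G(s)$. We may discard unused values and include all used values in the modes outside $J$, since neither change lowers this ratio. For $i\in J$, put $v_i=\ln(s_i/k_i)\le C_1D$. Let $C_2=((N+1)C_1+3)/\xi$.

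Suppose first that all $v_i\ge-C_2D$. Apply Lemma 5 to the fraction of each cell's values that $\mathcal B$ selects. This gives $M_{\mathcal B}\le O(M^*)e^{a\cdot v-\gamma D/4}$. By (3),
$$\ln G(s)\ge\ln G(k)+a\cdot v-\frac{NC_2^2D^2}{\xi\ln L}-O(1).$$
For large $K$, the fraction is at most $\gamma D/16$. So $M_{\mathcal B}/G(s)=O(\rho^*e^{-3\gamma D/16})$.

Suppose instead that some $v_j<-C_2D$. The entries are at most $e^D$, and $\prod s_n/G(s)$ is nondecreasing in each coordinate. Raise $v_j$ to $-C_2D$ and the other $v_i$ to $C_1D$. By monotonicity and (3), $G$ at the new shape is $\Omega(G(k)e^{-a_jC_2D-D})$. Thus
$$M_{\mathcal B}/G(s)\le O(\rho^*)\exp\big((N+1)C_1D+2D-(1-a_j)C_2D\big)=O(\rho^*e^{-D}).$$

In both cases, $\mathrm{OPT}=O(\rho^*e^{-3\gamma D/16})$.

**The pseudo-expectation.** It remains to make the solution of Lemma 6 Boolean. For each mode $i\in J$ and each cell, put $y=2r+\lambda_i(q_i-4r)z_i$. By Property 2, we can choose $\lambda_i\in[e^{-C\eta D},1]$ so that the sum of the $y$ over the cells is an integer at most $k_i$, independent of $\sigma$.

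On the $q=q_i$ Boolean variables of a cell, use the functional
$$\mathcal K_y\Big[\prod_{v\in T}z_v\Big]=\prod_{j=0}^{|T|-1}\frac{y-j}{q-j}.$$
It satisfies the constraint $\sum z_v=y$. Grigoriev [2001b] proved that it is nonnegative on squares of polynomials of degree at most $r$, for all real $y\in[2r,q-2r]$.

So the covariance matrix $\Gamma(y)$ of the monomials of degrees $1,\dots,r$ is positive semidefinite on this interval. Its entries are polynomials of degree at most $2r$. By the matrix Markov–Lukács theorem [Dette and Studden 2002],
$$\Gamma(y)=S_0(y)+(y-2r)(q-2r-y)S_1(y),$$
where $S_0$ and $S_1$ are sums of matrix squares of degree at most $2r$.

Let $\mathcal K$ be the product of these functionals over all modes of $J$ and all cells. The functional $\tilde{\mathbb E}\mathcal K$ satisfies the Boolean and cardinality constraints.

To check positivity, let $\deg p\le r$, and center the monomials within each cell. This writes $p=\sum_{\mathcal S}p_{\mathcal S}$. Here $\mathcal S$ ranges over sets of at most $r$ (mode, cell) pairs, and $p_{\mathcal S}$ combines products of one centered monomial from each member of $\mathcal S$. Its coefficient vector $u_{\mathcal S}$ has degree at most $r$ in the $y$'s. Cross terms vanish, so
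$$\mathcal K[p^2]=\sum_{\mathcal S}u_{\mathcal S}^\top\Big(\bigotimes_{\mathcal S}\Gamma(y)\Big)u_{\mathcal S}.$$
By Property 1, this is a sum of squares in $\sigma$ of degree at most $Cr^2\theta\ln(1/\theta)D$. That is at most $c_0D$ for small $\theta$, so $\tilde{\mathbb E}\mathcal K[p^2]\ge0$.

Select all used values in the modes outside $J$. The terms that come from the summand $2r$ in $y$ are sums of squares. So Property 3 gives pseudo-expected mass $\Omega(M^*e^{-C\eta D})$.

**Resizing.** Let $s'$ attain $G(k)$. For $i\in J$ we have $s'_i\ge k_i$. Otherwise $\varphi$ would fall at rate 1 in the direction $-e_i$, contrary to (3).

If $s_i'\le L/2$, pad mode $i$ with fixed unused values. If $s'_i>L/2$, replace the mode by a fixed set of $s_i'$ values that contains all used ones. The mass does not fall, because products of at most $N$ literals have nonnegative pseudo-expectation.

In a mode $n\notin J$, take $s'_n$ values, with as many used ones as possible. This loses a factor $O(\max\{1,k_n/s'_n\})$. Hence $\mathrm{SOS}_r=\Omega(\rho^*e^{-C\eta D})$.

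Choose $C_0$ so that $C\eta\le\gamma/16$. Then $\mathrm{SOS}_r/\mathrm{OPT}=\Omega(e^{\gamma D/8})$, which is at least $L^{\gamma/(9K)}$ for large $L$. ∎

## B. PROOF OF THEOREM 4

We use Theorem 1 of Manurangsi [2026]. Fix $\varepsilon'\in(0,1)$. Given a graph on $\nu$ vertices and an integer $q$, put $\Gamma=2^{(\log\nu)^{1-\varepsilon'}}$. Under Almost-ETH, no polynomial-time algorithm distinguishes these two cases:

- **Yes:** the graph has a $q$-clique.
- **No:** every set of $q$ vertices has edge density at most $1/\Gamma$.

We may assume $q\ge2$ and $\delta,\varepsilon\le1$. Let $L=\nu^K$ for a large integer $K=K(N,\delta)$. Put
$$\ell=\ln L,\qquad\eta=\delta/4,\qquad\eta_1=\frac{\ln\Gamma}{4\ln\nu},\qquad w=\frac3\eta\ln\nu .$$

**Choosing the scale.** The function $\psi(x)=\ln G_0(e^x)$ is nondecreasing and $N$-Lipschitz. Since $\Lambda_g\ge L^\delta$, there are $x_0<x_1\le\ell$ with
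$$\psi(0)\ge\psi(x_0)-Nx_0+\delta\ell,\qquad\psi(x_1)\ge\psi(x_0)+(x_1-x_0)+\delta\ell .$$

Let $\mu$ be the concave piecewise linear function with $\mu(x_0)=\psi(x_0)$, breakpoints $x_0\pm w$, and slopes $N-\eta$, $2-\eta_1$ and $1+\eta$. At both ends of $[0,x_1]$,
$$\psi-\mu\ge\delta\ell-\eta\ell-Nw\ge\delta\ell/2 .$$
So a minimizer $x^*$ of $\psi-\mu$ on this interval has distance at least $\delta\ell/(2N)\ge w$ from both ends. Put $k=e^{x^*}$. Searching over integer side lengths finds such points in polynomial time, up to errors that affect only constant factors.

By minimality, $\psi(x)-\psi(x^*)\ge\mu(x)-\mu(x^*)$. For $1/k\le t\le\nu^2$, this gives
$$\frac{G_0(tk)}{G_0(k)}\ge\begin{cases}t^{N-\eta}&\text{if }t\le1,\\ t^{2-\eta_1}&\text{if }x^*\le x_0\text{ and }t\ge1,\\ t^{2-\eta_1}&\text{if }x^*>x_0\text{ and }e^{-w}\le t\le1,\\ t^{1+\eta}&\text{if }t\ge1.\end{cases}\tag{5}$$

**The first two modes.** In modes 1 and 2, use $\lfloor k/q\rfloor$ copies of each vertex. In the No case, two sets of at most $tk$ copies span $O(k^2e(t))$ adjacent pairs, where
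$$e(t)=\min\{t^2,\ \max(1,t)^2/\Gamma\}.$$
The first bound is trivial. For the second, bilinearity lets us pass to all copies of $O(\max(1,t)q)$ vertices. By averaging, every set of at least $q$ vertices has density at most $1/\Gamma$.

In both cases below, each mode uses at most $k\nu^2\le L$ values, and entries with an unused value are zero. For a subtensor, let $tk$ be the largest number of used values that it has in any mode. Its denominator is then $\Omega(G_0(tk))$.

**Case 1: $x^*\le x_0$.** Use $\lfloor k\rfloor$ values in every other mode. An entry is 1 exactly when its first two values are adjacent. Put $M^*=k^N$.

In the No case, the mass is $O(M^*)\min(t,1)^{N-2}e(t)$. This is $O(M^*)$ times

- $t^{N-\eta}\Gamma^{-\eta/2}$ for $t\le1$;
- $t^{2-\eta_1}\Gamma^{-1/2}$ for $1\le t\le\nu^2$.

**Case 2: $x^*>x_0$.** In mode 3, use $\lfloor k/q^2\rfloor$ copies of each ordered edge. Use $\lfloor k\rfloor$ values in every later mode. An entry is 1 exactly when its third value is a copy of the edge formed by the first two. Put $M^*=k^N/q^2$.

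Each value of mode 3 has mass at most $M^*/k$. Each pair of values from modes 1 and 2 has mass at most $M^*/k^2$. So in the No case, the mass is $O(M^*)\min\{t,\ e(t),\ q^2t^N\}$. This is $O(M^*)$ times

- $t^{1+\eta}\Gamma^{-\eta}$ for $t\ge1$;
- $t^{2-\eta_1}\Gamma^{-\eta_1/2}$ for $e^{-w}\le t\le1$;
- $t^{N-\eta}/\nu$ for $t\le e^{-w}$.

**The gap.** For large $\nu$, (5) shows in both cases that No instances have $\mathrm{OPT}=O(\Gamma^{-\eta_1/2}M^*/G_0(k))$. In a Yes instance, the clique gives a subtensor with sides at most $k$ and mass $\Omega(M^*)$. By (2), $\mathrm{OPT}=\Omega(M^*/G_0(k))$.

The gap is $\exp(\Omega((\log L)^{1-2\varepsilon'}))$. Taking $\varepsilon'=\varepsilon/3$ completes the proof. ∎

## C. PROOF OF THEOREM 5

Here $H$ and $I$ denote Shannon entropy and mutual information, in nats.

We use the theorem of Motzkin and Straus [1965] in the following form. In a graph with clique number at most $\omega$, two independent samples from one distribution on the vertices are equal or nonadjacent with probability at least $1/\omega$.

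**Lemma 7.** *Let a graph have clique number at most $\omega$, and let $m\le\omega$ be sufficiently large. Let $X,Y$ be random disjoint $m$-sets whose union is always a clique. Then*
$$\Big[\ln\binom{2m}m-H(X\mid X\cup Y)\Big]+I(X;Y)\ \ge\ 10^{-6}m^2/\omega .$$

*Proof.* Both terms are nonnegative. Order $X$ and $Y$ uniformly and independently as $x_1,\dots,x_m$ and $y_1,\dots,y_m$. Put $\Pi_{ij}=(x_{<i},y_{<j})$ and $b=\lfloor m/20\rfloor$. Data processing and the chain rule give
$$I(X;Y)\ge\sum_{i,j\le b}I(x_i;y_j\mid\Pi_{ij}).$$

Given $\Pi_{ij}$, let $\pi$ and $\pi'$ be the laws of $x_i$ and $y_j$. Put $\tau_{ij}=\sum_v\min(\pi(v),\pi'(v))$. The pair $(x_i,y_j)$ is always an edge. Under $\pi\times\pi'$, it fails to be an edge with probability at least $\tau_{ij}^2/\omega$, by Motzkin–Straus applied to $\min(\pi,\pi')$. Hence
$$I(x_i;y_j\mid\Pi_{ij})\ge\mathbb E\big[-\ln(1-\tau_{ij}^2/\omega)\big]\ge(\mathbb E\tau_{ij})^2/\omega .$$
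If $\mathbb E\tau_{ij}\ge1/20$ for all $i,j\le b$, then $I(X;Y)\ge b^2/(400\omega)$, and we are done.

Otherwise, fix $i,j\le b$ with $\mathbb E\tau_{ij}<1/20$. Given $\Pi=\Pi_{ij}$, guess that an element $v\in X\cup Y$ lies in $X$ exactly when $\pi(v)>\pi'(v)$. The error probabilities on $x_i$ and $y_j$ sum to $\mathbb E\tau_{ij}$. By exchangeability, the expected number of errors is at most $2b+m/20\le0.075\cdot2m$. The binary entropy of $0.075$ is below $0.27$, so
$$H(X\mid X\cup Y,\Pi)\le0.54m .$$
Also,
$$I(X;\Pi\mid X\cup Y)=H(\Pi\mid X\cup Y)-H(\Pi\mid X,Y)\le2b\big(\ln(2m)-\ln(m/2)\big)\le0.14m .$$
Thus $H(X\mid X\cup Y)\le0.68m$. Since $\ln\binom{2m}m=(2\ln2-o(1))m$, the bracket is at least $m/2\ge m^2/(2\omega)$. ∎

**The source problem.** We combine the PCP of Dinur [2007], the clique reduction of Feige et al. [1996], and constant-length derandomized graph products [Alon et al. 1995]. In polynomial time, they map a 3SAT formula with $n$ clauses to a graph on $\nu\le n\,\mathrm{polylog}\,n$ vertices and an integer $\omega\le\nu$. The clique number is at least $K=10^7\omega$ if the formula is satisfiable, and at most $\omega$ otherwise.

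Assume $\varepsilon<1$. Put $\gamma=\varepsilon/3$, $m=\lfloor n^{1-\gamma}\rfloor$ and $L=\nu^{2m}$. If $\omega<m$, exhaustive search decides the instance in time $\mathrm{poly}(L)$. So assume $\omega\ge m$.

**Part 1.** The values of modes 1 and 2 are the $m$-sets of vertices. The values of the next $p-1$ modes are the $2m$-sets. Each remaining mode uses one value. Put a 1 at $(A,B,A\cup B,\dots,A\cup B)$ whenever $A$ and $B$ are disjoint and $A\cup B$ is a clique. All other entries are zero.

If the formula is satisfiable, select all subsets of a $K$-clique. Then
$$\frac{M_{\mathcal B}}{V^{1/p}}=\binom{2m}m^{1-1/p}\left(\binom{K-m}m\Big/\binom Km\right)^{1/p}\ge\binom{2m}m^{1-1/p}e^{-2m^2/(pK)} .$$

If it is unsatisfiable, take nonnegative unit vectors that attain $\|\mathcal R\|_p$. Draw a nonzero entry $(X,Y,\dots)$ in proportion to its contribution. Gibbs' inequality in each mode gives
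$$\begin{aligned}\ln\|\mathcal R\|_p&\le H(X,Y)-\tfrac1p\big(H(X)+H(Y)+(p-1)H(X\cup Y)\big)\\&=\big(1-\tfrac1p\big)H(X\mid X\cup Y)-\tfrac1pI(X;Y).\end{aligned}$$
By Lemma 7 and $p\ge2$, this is at most $(1-\frac1p)\ln\binom{2m}m-10^{-6}m^2/(p\omega)$.

Both quantities in part 1 therefore have a gap of $\exp(\Omega(m^2/\omega))\ge\exp(n^{1-2\gamma-o(1)})$. This exceeds every fixed power of $2^{(\log L)^{1-\varepsilon}}$. An approximation algorithm would decide 3SAT in time $\mathrm{poly}(L)=2^{O(n^{1-\gamma}\log n)}$, contrary to Almost-ETH.

**Part 2.** Let $T$ be the tensor of part 1 for $p=2$. We may assume that $T$ is nonzero, since otherwise the formula is unsatisfiable. Pad it with zeros to side $L'=L^3$, and add 1 to every entry.

Consider a subtensor of volume $V$ that contains mass $M_T$ of $T$. Its mass is $M=V+M_T$. Its expected mass is $E=(1+u)V$, where $0\le u\le L^3/L'^N$. Both $M$ and $E$ lie in $[V,2V]$, so Taylor's theorem gives
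$$M\ln(M/E)-M+E=\Theta\Big(\big(M_T/\sqrt V-u\sqrt V\big)^2\Big).$$
Here $u\sqrt V\le L^{-3/2}$, while $\max M_T/\sqrt V\ge1$. So the maximum suspiciousness is $\Theta(\max M_T^2/V)$. Since $\log L'=3\log L$, the gap from part 1 proves the claim. ∎
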